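\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\cS}{\mathcal{S}}
\newcommand{\cX}{\mathcal{X}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cN}{\mathcal{N}}

\title{\Large\textbf{A Dual-Fitting Proof of the Factor-Five Guarantee\\ for Distributed Multi-Robot Coverage}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sadeghi, Asghar and Smith gave a distributed algorithm that places $m$ robots on a connected metric graph, or on samples of a connected non-convex environment with a monotone sub-additive sensing function. They obtained its approximation factor of five by showing that it simulates swap local search and then quoting the analysis of that search for the $k$-median problem. We give a short, self-contained proof that needs neither step. Each vertex receives a surcharge, chosen so that all robots collect the same total, and one inequality with two cases certifies the result. No robot is paired with an optimal location. When the algorithm runs with improvement threshold $\epsilon_0$ until no robot can move, its cost on the graph is at most five times the optimum plus $2m\epsilon_0$. The same proof gives this bound against the linear programming relaxation.
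\end{abstract}

\section{Introduction}
\label{sec:intro}

In coverage control, a team of robots chooses positions that minimize the expected cost of reaching a random event from the nearest robot. In the distributed version, each robot communicates only with robots nearby. The descent method of Cort\'es \emph{et al.}~\cite{cortes} for convex environments and the method of Yun and Rus~\cite{yun} for graphs both converge to local optima. Sadeghi, Asghar and Smith~\cite{sas} added moves in which a chain of robots advances together. Their main theorem~\cite[Theorem~2]{sas} gives the resulting algorithm an approximation factor of $5+o(\epsilon_0)$, where $\epsilon_0$ is the smallest improvement that triggers a move. This paper gives a simpler proof of that theorem.

The proof in~\cite{sas} has two layers. Four lemmas show that the robots evaluate every swap exactly and overlook none. The factor five is then quoted from the analysis of local search for the $k$-median problem, which is due to Arya \emph{et al.}~\cite{arya}.

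The simplest proof of the second layer that we know is by Gupta and Tangwongsan~\cite{gt}; see also~\cite[Section~9.2]{ws}. It maps each optimal location to its nearest robot and sorts the robots into three classes by their number of preimages. A counting argument then produces a list of test swaps that uses each optimal location once and each robot at most twice. For every swap on the list, the vertices are reassigned and the reassignment is shown to be legal. Our proof has no such classification, count or list. It builds a lower bound from the robots' own configuration, and an optimal solution appears only in the final summation.

The method is dual fitting, as used for greedy facility location by Jain \emph{et al.}~\cite{jmmsv}, with a common price per robot as in Jain and Vazirani~\cite{jv}. Several ingredients have precedents. Fixing a radius by a budget equation recalls Mettu and Plaxton~\cite{mp}. Cohen-Addad \emph{et al.}~\cite{cghos} use a truncated distance to the second-nearest facility, as a potential for a different local search. Charikar and Guha~\cite{cg} compare local search with fractional solutions when facilities have opening costs, and Case~1 of our Lemma~\ref{lem:certificate} resembles a step in the analyses of that problem in~\cite{arya} and~\cite[Section~4.1]{gt}. Iwase \emph{et al.}~\cite{iwase} compare the gain from a new robot with the value of the least useful one, for a maximization version of coverage. We are not aware of an earlier dual-fitting proof of the factor five.

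\emph{Contributions:} We prove that the algorithm of~\cite{sas}, run until no robot can move, has cost on the graph at most five times the optimum plus $2m\epsilon_0$ (Theorem~\ref{thm:main}). This holds in both communication models of~\cite{sas}: connected metric graphs, and sampled connected environments with monotone sub-additive sensing. It implies the factor $5+o(\epsilon_0)$. The new step is Lemma~\ref{lem:certificate}, which replaces the $k$-median analysis. The proof also shows that the bound holds against the linear programming relaxation, and that three quarters of the communication range suffices. Sections~\ref{sec:problem}--\ref{sec:algorithm} set out the problems and the algorithm. Section~\ref{sec:analysis} contains the entire proof of the theorem, which relies on no cited result.

\section{The Coverage Problems}
\label{sec:problem}

We write $[x]^+=\max\{x,0\}$ and assume $m\ge2$. (A lone robot compares its position with every vertex, so it stops within $\epsilon_0$ of the optimum.)

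\subsection{Continuous Environment}

The free space $\cX$ is compact, and any two of its points $x,y$ are joined by a shortest path in $\cX$, of length $d(x,y)$. Events have a probability density $\phi$. The cost of a configuration $Q=(q_1,\dots,q_m)\in\cX^m$ is
\[
\cH(Q)=\int_{\cX}\min_i f(d(x,q_i))\,\phi(x)\,dx .
\]

\begin{assumption}
\label{ass:f}
The sensing function $f:\mathbb R_+\to\mathbb R_+$ is non-decreasing and sub-additive.
\end{assumption}

It follows that $c(x,y)=f(d(x,y))$ satisfies the triangle inequality.

\subsection{Discrete Environment}

A discrete instance has a finite vertex set $\cS$, weights $w\ge0$ and costs $c$. The cost of $Q\in\cS^m$ is
\[
\cD(Q)=\sum_{u\in\cS}w(u)\min_i c(u,q_i),
\]
and $Q^*$ denotes a minimizer. There are two kinds of instance.

In a \emph{sampled instance}, $\cS$ is a subset of a continuous environment $\cX$ and $c=f\circ d$. Each point of $\cX$ is sent to a nearest sample by a fixed tie rule, and $w(u)$ is the probability sent to $u$.

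In a \emph{graph instance}, $c$ is the shortest-path metric of a connected graph on $\cS$. To use one notation for both kinds, we cut every edge into two half-edges, let $\cX$ consist of the vertices and the midpoints, let $d$ be the path metric on $\cX$, and take $f(x)=x$. The midpoints serve only to define the communication range. Robots stand on $\cS$.

\section{From Samples to the Continuous Environment}
\label{sec:sampling}

The following form of~\cite[Theorem~1]{sas} is used only in Corollary~\ref{cor:continuous}. Let $S^*$ minimize $\cH$, and let $\zeta$ be the dispersion, that is, the largest distance from a point of $\cX$ to its nearest sample.

\begin{proposition}
\label{prop:sampling}
In a sampled instance, $\cH(Q)\le\cD(Q)+f(\zeta)$ for every $Q\in\cS^m$, and $\cD(Q^*)\le\cH(S^*)+2f(\zeta)$.
\end{proposition}

\begin{proof}
By the triangle inequality for $c$, moving every event to its nearest sample changes its cost by at most $f(\zeta)$. Hence $|\cH-\cD|\le f(\zeta)$ on $\cS^m$. Likewise, moving every robot of $S^*$ to a nearest sample raises $\cH$ by at most $f(\zeta)$.
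\end{proof}

\section{The Distributed Algorithm}
\label{sec:algorithm}

This section restates the algorithm of~\cite[Section~4]{sas}.

\subsection{Cells and Neighbours}

Given $Q$, let $W_i$ be the set of vertices of $\cS$ whose nearest robot under $d$ is $i$, with ties going to the smallest identifier. (For strictly increasing $f$, nearest under $d$ and under $c$ are the same.) In a sampled instance, the \emph{cell} $V_i\subseteq\cX$ is the closed Voronoi cell of $q_i$ under $d$. In a graph instance, $V_i$ is defined like $W_i$, with the midpoints included. In both cases $W_i\subseteq V_i$. The \emph{radius} of $V_i$ is $r_i=\sup_{x\in V_i}d(x,q_i)$, or $0$ if the cell is empty.

\begin{definition}[Neighbours]
\label{def:neighbours}
The set $\cN(i)$ consists of the robots $j\ne i$ with $d(q_i,q_j)\le4\max\{r_i,r_j\}$.
\end{definition}

For $u\in W_k$, define the current cost and the backup cost
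\[
a(u)=c(u,q_k),\qquad b(u)=\min_{j\in\cN(k)}c(u,q_j)\ \ge\ a(u).
\]
Lemma~\ref{lem:local} will show that $\cN(k)$ is never empty.

\subsection{Local Moves}

For $v\in W_i$, robot $i$ computes the \emph{gain} from an additional robot at $v$,
\begin{equation}
\label{eq:gain}
g(v)=\sum_{u}w(u)\,[a(u)-c(u,v)]^+,
\end{equation}
where $u$ ranges over $W_i$ and the sets $W_j$ with $j\in\cN(i)$. Robot $k$ computes the \emph{loss} from vacating $q_k$, without and with a robot at $v$:
\begin{align*}
\ell_k&=\sum_{u\in W_k}w(u)\bigl(b(u)-a(u)\bigr),\\
\ell_k(v)&=\sum_{u\in W_k}w(u)\bigl(\min\{b(u),c(u,v)\}-\min\{a(u),c(u,v)\}\bigr).
\end{align*}
Term by term, $0\le\ell_k(v)\le\ell_k$. The quantities called $\rho_v$, $\ell$, $\ell_v$ and $\delta_v$ in~\cite{sas} are $-g(v)$, $\ell_k$, $\ell_k(v)$ and $\ell_i(v)-g(v)$, respectively.

The robots take turns. The turn of robot $i$ allows two types of move.

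\emph{Type 1:} If $g(v)-\ell_i(v)\ge\epsilon_0$ for some $v\in W_i$, robot $i$ moves to the best such $v$.

\emph{Type 2:} Otherwise it sends the values $g(v)$, $v\in W_i$, to its neighbours as an offer. A robot $k\in\cN(i)$ accepts if $g(v)-\ell_k(v)\ge\epsilon_0$ for some $v$. Any other recipient $k$ accepts if $g(v)-\ell_k\ge\epsilon_0$ for some $v$. A robot that does not accept forwards the offer once to its own neighbours. If there are acceptances, robot $i$ selects the best pair $(k,v)$ and moves to $v$. Each later robot on the message path from $i$ to $k$ takes the place of its predecessor.

Either type replaces one position $q_k$ by $v$, where $k=i$ for Type~1. Robot $i$ skips its turn if $c(u,q_i)=0$ for all $u\in W_i$. When $\epsilon_0=0$, the tests are strict. The algorithm stops once every robot has had a turn at the current configuration and no move has resulted. Thus a move reactivates the robots. The pseudocode in~\cite{sas} leaves this implicit, but the proof of Lemma~4 there uses the same stopping rule.

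\section{Analysis of the Algorithm}
\label{sec:analysis}

We first derive two inequalities that hold when the robots stop, and then turn them into a lower bound on the optimum.

\subsection{Locality and Termination}

Part~(a) of the first lemma corresponds to~\cite[Lemma~1]{sas}. Part~(b) merges the path argument of~\cite[Lemma~2]{sas} with the projection inequality of~\cite[Lemma~2.4]{gt}.

\begin{lemma}
\label{lem:local}
The graph of neighbours is connected. Moreover, for $u\in W_k$ and $v\in W_i$ with $i\ne k$:
\begin{enumerate}
\item[(a)] if $c(u,v)<a(u)$, then $k\in\cN(i)$;
\item[(b)] $b(u)\le a(u)+2c(u,v)$.
\end{enumerate}
\end{lemma}

\begin{proof}
Say that two cells \emph{touch} if they share a point or are joined by a half-edge. Since robots stand on $\cS$, a half-edge is no longer than the radius of the cell containing its midpoint end. So if $V_j$ and $V_k$ touch, then $d(q_j,q_k)\le3\max\{r_j,r_k\}$ and the robots are neighbours. As $\cX$ is connected, so is the graph of neighbours. (A robot with an empty cell is a neighbour of the robot that owns its position, since they are at distance zero.)

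(a) Monotonicity of $f$ gives $d(u,v)<d(u,q_k)\le r_k$. Going through $v$ and $u$, we get $d(q_i,q_k)\le r_i+2r_k$.

(b) On a shortest path from $u$ to $v$, let $x$ be the first point in some cell $V_j$ with $j\ne k$. Then $V_j$ touches $V_k$, so $j\in\cN(k)$. Since $d(x,q_j)\le d(x,q_k)$,
\[
d(u,q_j)\le d(u,x)+d(x,q_k)\le d(u,q_k)+2d(u,x)\le d(u,q_k)+2d(u,v).
\]
Now apply $f$ and Assumption~\ref{ass:f}.
\end{proof}

By part~(a), the sum in~\eqref{eq:gain} may be taken over all of $\cS$. As $[a-c]^+=a-\min\{a,c\}$, we have for every $k$ and $v$
\begin{equation}
\label{eq:net}
g(v)-\ell_k(v)=\sum_{u\notin W_k}w(u)\,[a(u)-c(u,v)]^+
+\sum_{u\in W_k}w(u)\bigl(a(u)-\min\{b(u),c(u,v)\}\bigr).
\end{equation}

\begin{lemma}
\label{lem:stop}
The algorithm stops. In its final configuration, with $\lambda=\min_k\ell_k$, every robot $i$ and vertex $v\in W_i$ satisfy
\begin{equation}
\label{eq:stop}
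g(v)\le\lambda+\epsilon_0\qquad\text{and}\qquad g(v)\le\ell_i(v)+\epsilon_0 .
\end{equation}
\end{lemma}

\begin{proof}
After $q_k$ is replaced by $v$, a vertex $u\notin W_k$ costs at most $\min\{a(u),c(u,v)\}$, and a vertex $u\in W_k$ costs at most $\min\{b(u),c(u,v)\}$. By~\eqref{eq:net}, $\cD$ falls by at least $g(v)-\ell_k(v)\ge g(v)-\ell_k$. So every move strictly lowers $\cD$, and there are only finitely many configurations.

In the final turns nobody accepts, so by connectivity each offer reaches every robot, and every test fails. Together with $\ell_k(v)\le\ell_k$, used also for $k=i$, this gives~\eqref{eq:stop}. If robot $i$ skipped its turn, then $c(v,q_i)=0$, so $g(v)=0$ and~\eqref{eq:stop} holds as well.
\end{proof}

\subsection{Approximation Factor}
\label{sec:factor}

Fix the final configuration $Q$. Give each vertex $u\in W_k$ the \emph{surcharge}
\begin{equation}
\label{eq:surcharge}
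s(u)=\min\bigl\{2(b(u)-a(u)),\,t_k\bigr\},\quad\text{with $t_k\ge0$ chosen so that}\quad
\sum_{u\in W_k}w(u)s(u)=2\lambda .
\end{equation}
Such a cap $t_k$ exists because the sum grows continuously from $0$ to $2\ell_k\ge2\lambda$ as $t_k$ increases.

Think of $u$ as willing to pay $a(u)+s(u)$ for service. The next lemma says that no location can collect much more than $2\lambda$ once travel costs are multiplied by five.

\begin{lemma}
\label{lem:certificate}
For every $v\in\cS$,
\[
\sum_{u\in\cS}w(u)\,\bigl[a(u)+s(u)-5c(u,v)\bigr]^+\le2\lambda+2\epsilon_0 .
\]
\end{lemma}

\begin{proof}
Let $v\in W_i$. For a vertex $u$, abbreviate $a(u),b(u),s(u),c(u,v)$ to $a,b,s,c$, and put $e=[a+s-5c]^+$. If $u\notin W_i$, then $s\le2(b-a)\le4c$ by Lemma~\ref{lem:local}(b), so
\[
e\le[a-c]^+ .
\]
For the vertices of $W_i$ we compare $c(v,q_i)$ with the cap.

\emph{Case 1: $c(v,q_i)>t_i$.} For $u\in W_i$ we have $s\le c(v,q_i)\le a+c$, so
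\[
e\le2[a-c]^+ .
\]
The weighted sum of $e$ over $\cS$ is therefore at most $2g(v)$, which is at most $2\lambda+2\epsilon_0$ by~\eqref{eq:stop}.

\emph{Case 2: $c(v,q_i)\le t_i$.} For $u\in W_i$ we have $c\le a+t_i$ and $b\le a+2(b-a)$, so $\min\{b,c\}\le a+s$. Also $\min\{b,c\}\le5c$, and hence
\[
e\le s+a-\min\{b,c\}.
\]
By~\eqref{eq:net} and~\eqref{eq:surcharge}, the weighted sum of $e$ over $\cS$ is at most $2\lambda+g(v)-\ell_i(v)$, which is at most $2\lambda+\epsilon_0$ by~\eqref{eq:stop}.
\end{proof}

\begin{theorem}
\label{thm:main}
Consider a graph instance, or a sampled instance under Assumption~\ref{ass:f}, and let $\epsilon_0\ge0$. From any initial configuration in $\cS^m$, the algorithm of Section~\ref{sec:algorithm} stops at a configuration $Q$ with
\[
\cD(Q)\le5\,\cD(Q^*)+2m\epsilon_0 .
\]
On each fixed instance, $\cD(Q)\le5\,\cD(Q^*)$ for all sufficiently small $\epsilon_0$. In particular, the approximation factor on that instance is at most $5+o(\epsilon_0)$.
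\end{theorem}

\begin{proof}
The weighted surcharges total $2m\lambda$. Applying Lemma~\ref{lem:certificate} at the $m$ locations of $Q^*$,
\begin{align*}
\cD(Q)+2m\lambda-5\,\cD(Q^*)
&=\sum_{u\in\cS}w(u)\max_{v\in Q^*}\bigl(a(u)+s(u)-5c(u,v)\bigr)\\
&\le\sum_{v\in Q^*}\sum_{u\in\cS}w(u)\bigl[a(u)+s(u)-5c(u,v)\bigr]^+
\le2m\lambda+2m\epsilon_0 .
\end{align*}
This proves the first claim. On a fixed instance the tested differences take finitely many values. Once $\epsilon_0$ is below every positive one, the algorithm behaves as it does for $\epsilon_0=0$, which proves the second claim.
\end{proof}

\begin{corollary}
\label{cor:continuous}
In a sampled instance with dispersion $\zeta$, under Assumption~\ref{ass:f}, the final configuration satisfies $\cH(Q)\le5\,\cH(S^*)+11f(\zeta)+2m\epsilon_0$.
\end{corollary}

\begin{proof}
Combine Theorem~\ref{thm:main} with the two inequalities of Proposition~\ref{prop:sampling}.
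\end{proof}

\begin{remark}[Error terms]
The sampling error is written $o(f(\zeta))$ in~\cite{sas}, where the bound actually derived is $21f(\zeta)$. No explicit dependence on $\epsilon_0$ is given there. The test swaps of~\cite{gt} would give $m\epsilon_0$, which Theorem~\ref{thm:main} matches at half the threshold. For a purely multiplicative bound, suppose that $|\cS|>m$, that all weights are at least $w_0>0$, and that all costs between distinct vertices are at least $c_0>0$. Then $\cD(Q^*)\ge w_0c_0$. So the threshold $\epsilon_0=\epsilon w_0c_0/(2m)$, which has the form used in~\cite[Section~6]{sas}, gives the factor $5+\epsilon$.
\end{remark}

\begin{remark}[Centralized local search]
For the $k$-median problem, declare all robots to be neighbours. Lemma~\ref{lem:local}(b) reduces to
\[
b(u)\le c(u,q_i)\le c(u,v)+c(v,q_k)\le a(u)+2c(u,v).
\]
Expression~\eqref{eq:net} is exactly the saving from a swap, so every single-swap local optimum satisfies~\eqref{eq:stop} with $\epsilon_0=0$. With these two observations, Section~\ref{sec:factor} is a complete proof of the factor five of Arya \emph{et al.}~\cite{arya}.
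\end{remark}

\begin{remark}[Fractional solutions and shorter range]
Let $0\le z_{uv}\le y_v$, $\sum_vz_{uv}=1$ for each $u$, and $\sum_vy_v\le m$. These are the constraints of the standard linear programming relaxation. Lemma~\ref{lem:certificate} gives
\[
\sum_{u,v}z_{uv}w(u)\bigl(a(u)+s(u)-5c(u,v)\bigr)\le\sum_vy_v(2\lambda+2\epsilon_0)\le2m\lambda+2m\epsilon_0,
\]
that is, $\cD(Q)\le5\sum_{u,v}w(u)c(u,v)z_{uv}+2m\epsilon_0$. Separately, the communication range enters only in Lemma~\ref{lem:local}, where neighbours are found within three times the larger radius. All our results therefore hold with $3$ in place of $4$ in Definition~\ref{def:neighbours}.
\end{remark}

\section{Conclusion}

When the robots of~\cite{sas} stop, no new location is worth more than the least useful robot, and no robot profits from moving within its cell, up to the threshold $\epsilon_0$. Once the surcharges are capped to give every robot the same total, the first fact controls the locations beyond a robot's cap and the second controls those within it. This yields the factor five without test swaps. We have not addressed whether a similar certificate gives the factor $3+2/p$ of~\cite{arya} for $p$ simultaneous swaps.

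\end{document}
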